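# A LOGARITHMIC THRESHOLD FOR SADDLE AVOIDANCE IN DOUBLY STOCHASTIC SUCCESSIVE CONVEX APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Doubly Stochastic Successive Convex approximation method (DSSC) averages gradients with weight $\rho_t$ and moves with step-size $\gamma_t\ll\rho_t$. Its known guarantees concern stationary points. We determine when they can be improved to convergence to local minimizers, for monotone and slowly varying schedules such as $\gamma_t=t^{-a}$, $\rho_t=t^{-b}$ with $1/2<b<a<1$. We construct a box-constrained non-convex lasso problem with $B$ blocks, isotropic noise, and just two stationary points: a strict saddle and the global minimizer. Suppose that a fixed fraction of the blocks is updated per step, that $B$ is large, and that $\rho_t/\gamma_t$ is eventually at least a constant times $\log\sum_{s<t}\gamma_s$. Then DSSC converges to the saddle with probability at least $1-1/B$ from every starting point, including the minimizer. The logarithm is the exact threshold. For every other schedule in the class, DSSC converges almost surely to a local minimizer, provided the noise is bounded and nondegenerate and each stationary point satisfies a local error bound. Strict complementarity is not required.

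*Index Terms*— Non-convex optimization, stochastic approximation, saddle points, two time scales, lasso

## 1. INTRODUCTION

Many estimators minimize the sum of a penalty and a risk that is accessible only through samples. Let $x=[x_1;\dots;x_B]$ range over a product $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_B$ of convex sets. Let $F(x)=\mathbb E[f(x,\theta)]$ be a smooth non-convex risk and $G(x)=\sum_ig_i(x_i)$ a convex penalty. The problem of interest is

$$\min_{x\in\mathcal X}V(x):=F(x)+G(x).\tag{1}$$

Mokhtari, Koppel, Scutari and Ribeiro [1] proposed DSSC for (1). The method updates random blocks with step-size $\gamma_t$, using gradients that are averaged recursively with weight $\rho_t$ as in [2, 3]. Under Robbins–Monro conditions and $\kappa_t:=\rho_t/\gamma_t\to\infty$, a subsequence of the iterates converges almost surely to a stationary point [1, Theorem 1]. A rate was added in [4].

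A stationary point may be a saddle, and one expects the sampling noise to exclude such limits. Three issues stand in the way: (a) the noise acts through an average whose variance vanishes; (b) the constraints and the penalty filter this average nonlinearly; and (c) a saddle need not satisfy strict complementarity.

For smooth unconstrained problems, nondegenerate noise prevents convergence to strict saddles [5, 6], also when gradients are averaged [7, 8] (Issue (a)). Subgradient and proximal methods (Issue (b)) avoid *active* strict saddles [9–11], a notion that builds in strict complementarity. Without it (Issue (c)), deterministic projected gradient descent can reach a strict saddle from a set of positive measure, and it was conjectured in [12] that noise does not help. A remedy based on specially randomized steps is studied in [13]. Recent stochastic counterexamples concern the subgradient method at sharply repulsive points [14] or on functions that lack subdifferential regularity [15]. To our knowledge, none of these results decides what happens when the three issues occur together.

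In this paper we show that the answer depends on how fast the two time scales separate. Write $S_t=\sum_{s<t}\gamma_s$ and consider the condition

$$\liminf_{t\to\infty}\frac{\kappa_t}{\log S_t}=0.\tag{2}$$

After recalling the method (Section 2), we restrict attention to monotone, slowly varying schedules, which excludes $\gamma_t\propto1/t$. Under (2), bounded nondegenerate noise, and a local error bound at each stationary point, DSSC converges almost surely to a local minimizer (Section 3).

Our main construction shows that (2) cannot be weakened (Section 4). It is a well-conditioned quadratic on a box with isotropic noise. If (2) fails, $B$ is large, and a fixed fraction of blocks is updated, then with high probability the noise drives DSSC to a strict saddle from any starting point and holds it there. Even under (2), convergence to the minimizer takes exponentially many iterations in $B$. This contrasts with the exponential example of [16], where noise removes the delay. Condition (2) resembles the logarithmic cooling condition of simulated annealing [17], with $1/\kappa_t$ as the temperature. We close with the limitations of these results (Section 5). All proofs are in the Appendix.

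## 2. ALGORITHM DESCRIPTION

Fix $x^0\in\mathcal X$ and an initial gradient estimate $d^0$. At iteration $t$, a set $\mathcal I^t$ of $I$ blocks is drawn uniformly at random; we write $r=I/B$. Each selected block draws its own mini-batch $\Theta_i^t$ of $L$ samples. All draws are independent, and a function evaluated at $\Theta_i^t$ means its average over the mini-batch. We write $\mathbb E_t$ for expectation given the draws before iteration $t$.

Block $i$ works with a surrogate $\tilde f_i$ of the following type.

**Assumption 1.** *The function $y\mapsto\tilde f_i(y;x,\theta)$ is convex and has a $\Gamma$-Lipschitz gradient, which equals $\nabla_if(x,\theta)$ at $y=x_i$.*

Given weights $\tau_i>0$, each block $i\in\mathcal I^t$ computes

$$\hat x_i^t=\operatorname*{argmin}_{y\in\mathcal X_i}\Big\{\rho_t\tilde f_i(y;x^t,\Theta_i^t)+(1-\rho_t)\langle d_i^t,y\rangle+g_i(y)+\frac{\tau_i}2\|y-x_i^t\|^2\Big\},\tag{3}$$

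$$d_i^{t+1}=(1-\rho_t)d_i^t+\rho_t\nabla_if(x^t,\Theta_i^t),\qquad x_i^{t+1}=(1-\gamma_t)x_i^t+\gamma_t\hat x_i^t.\tag{4}$$

The other blocks keep both $x_i$ and $d_i$. Up to a shift of indices, this is Algorithm 1 of [1].

Fix constants with $0<\tau\le\tau_i$ and $\bar\tau\ge\max\{1,\tau_i+\Gamma\}$ for all $i$. Separating the linear part of the surrogate turns (3) into

$$\hat x_i^t=\operatorname*{argmin}_{y\in\mathcal X_i}\big\{\langle d_i^{t+1},y\rangle+g_i(y)+\psi_i^t(y)\big\}.\tag{5}$$

Here $\psi_i^t$ is $\tau$-strongly convex, has a $\bar\tau$-Lipschitz gradient, and vanishes together with its gradient at $x_i^t$. We use the surrogates only through (5).

## 3. CONVERGENCE ANALYSIS

This section shows that (2) is sufficient for convergence to local minimizers. We impose the following conditions.

**Assumption 2.** *Each $\mathcal X_i$ is compact and convex, and each $g_i$ is convex and finite everywhere. On $\mathcal X$, the gradient $\nabla F$ is Lipschitz, and the sample gradients are unbiased and uniformly bounded.*

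**Assumption 3.** *For some $\sigma>0$, the covariance of $\nabla_if(x,\theta)$ is at least $\sigma^2\,\mathrm{Id}$ for all $i$ and all $x\in\mathcal X$.*

**Assumption 4.** *The sequences $\gamma_t,\rho_t\in(0,1]$ satisfy:*

*(i) $\sum_t\gamma_t=\infty$, $\sum_t\rho_t^2<\infty$, and $\kappa_t\to\infty$;*

*(ii) $\rho_t$ is eventually nonincreasing, $\kappa_t$ is eventually nondecreasing, and $1/\gamma_{t+1}-1/\gamma_t\to0$.*

Part (i) is equivalent to the step-size assumption of [1]. Part (ii) is an additional regularity condition. For large $t$ it gives

$$1\le\rho_t/\rho_{t+1}\le\gamma_t/\gamma_{t+1}=1+o(\gamma_t).\tag{6}$$

Hence both sequences change by a factor $1+o(1)$ over any interval on which $S_t$ increases by a bounded amount.

Let $\Lambda\ge2\bar\tau$ be a Lipschitz constant of $\nabla F$, and define

$$V_x(y)=F(x)+\langle\nabla F(x),y-x\rangle+\frac\Lambda2\|y-x\|^2+G(y).$$

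On $\mathcal X$ we have $V(y)\le V_x(y)\le V(y)+\Lambda\|y-x\|^2$. The minimizer $P(x)$ of $V_x$ over $\mathcal X$ is a proximal gradient step, so $P$ is $2$-Lipschitz. The gap

$$\Delta(x):=V(x)-V_x(P(x))\ge\frac\Lambda2\|x-P(x)\|^2$$

is continuous and vanishes exactly at the stationary points. It is a sum of nonnegative block terms $\Delta_i(x)$.

As in [18], we measure progress by the objective plus a multiple of the squared tracking error $e^t=d^t-\nabla F(x^t)$. Set

$$W_t=V(x^t)+\frac8{\tau\kappa_t}\|e^t\|^2,\qquad D_t=\Delta(x^t)+\frac2\tau\|e^t\|^2.$$

The first lemma controls both the mean and the size of the increments of $W_t$.

**Lemma 1.** *Let Assumptions 1, 2 and 4 hold. There are a constant $C_0$ and random variables $Y_t$ such that, for all large $t$,*

$$W_{t+1}\le W_t+Y_t,\qquad\mathbb E_tY_t\le-r\gamma_tD_t+C_0\gamma_t\rho_t,\tag{7}$$

*and $|Y_t|\le C_0\gamma_t(\sqrt{D_t}+\rho_t)$. If (1) has finitely many stationary points, then $x^t$ converges to one of them almost surely.*

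Call a stationary point $x^*$ *regular* if, for some $C$, the error bound $\|x-x^*\|\le C\|x-P(x)\|$ holds for all $x\in\mathcal X$ near $x^*$. Regular points are isolated. The next lemma shows that a regular point which is not a local minimizer admits quadratic descent at every small scale.

**Lemma 2.** *Let Assumption 2 hold, and let $x^*$ be a regular stationary point that is not a local minimizer. Put $V^*=V(x^*)$. There are $C_1\ge1$, $\nu>0$ and a neighborhood $U$ of $x^*$ in $\mathcal X$ such that*

$$\|x-x^*\|^2+|V(x)-V^*|\le C_1\Delta(x)\qquad(x\in U).\tag{8}$$

*Moreover, for every small $s>0$, some $y\in\mathcal X$ satisfies $\|y-x^*\|\le s$ and $V(y)\le V^*-\nu s^2$.*

For such a point put $M_t=W_t-V^*$. Given $K>0$, call $s$ an *exit time* if $x^s\notin U$ or $M_s\le-K\rho_s$. The following lemma bounds the probability of an exit from below.

**Lemma 3.** *Let Assumptions 1–4 hold, let $x^*$ be as in Lemma 2, and let $U$ be sufficiently small. For all $K,K'>0$ there are $h,c_1>0$ with the following property. If $t$ is large, $x^t\in U$ and $D_t\le K'\rho_t$, then with conditional probability at least $e^{-c_1\kappa_t}$ there is an exit time $s>t$ with $S_s-S_t\le h$.*

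By time $t$ the method has had on the order of $S_t$ opportunities to exit. Condition (2) makes $S_te^{-c_1\kappa_t}$ unbounded for every $c_1$, which leads to the following result.

**Theorem 1.** *Let Assumptions 1–4 and (2) hold. If $x^*$ is a regular stationary point that is not a local minimizer, then $\mathbb P(x^t\to x^*)=0$. If all stationary points are regular, then $x^t$ converges almost surely to a local minimizer of (1).*

## 4. NON-CONVEX LASSO ANALYSIS

By a *non-convex lasso problem* we mean problem (14) of [1] restricted to a box $\mathcal X$. Thus the training set is finite, $f(x,\theta)=\|H_\theta x-z_\theta\|^2-c\|x\|^2$, and $G(x)=\lambda\|x\|_1$.

For such a problem, every isolated stationary point $x^*$ is regular (cf. [19]). Indeed, $P$ extends to a continuous piecewise affine map from the whole space into $\mathcal X$. Near $z=0$, the map $z\mapsto x^*+z-P(x^*+z)$ is therefore positively homogeneous and vanishes only at $0$. Its norm is then at least a constant times $\|z\|$. So Theorem 1 applies whenever the stationary set is finite and Assumption 3 holds. We now show that (2) is necessary within this class.

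### 4.1. The example

Let $n=B-1$ and $\mathcal X=[0,1]^B$, with scalar blocks $x=(u,v_1,\dots,v_n)$. The block $u$ has index $0$. Put $w=n^{-1/2}\sum_jv_j$ and

$$f(x,\theta)=-\tfrac12u^2+uw+\tfrac12\|v\|^2+\langle\theta-\mathbf 1,x\rangle,\qquad G(x)=\|x\|_1.\tag{9}$$

The sample $\theta$ is uniform on a list of vectors in $\{\pm1\}^B$ with mean zero and identity covariance. The rows of $B$ nonconstant columns of a Sylvester–Hadamard matrix give such a list, of length at most $2B$.

The Hessian $A$ of $f$ has eigenvalues $\pm\sqrt2$ and $1$. Up to a term independent of $x$, (9) is a non-convex lasso problem with $c=\lambda=1$, $H=(\mathrm{Id}+A/2)^{1/2}$ and $z_\theta=H^{-1}(\mathbf 1-\theta)/2$. Assumptions 2 and 3 hold, with $\sigma=1$.

On $\mathcal X$ the objective is $V=-\frac12u^2+uw+\frac12\|v\|^2$, with partial derivatives

$$\partial_0V=w-u,\qquad\partial_jV=v_j+u/\sqrt n\quad(j\ge1).$$

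A stationary point must have $v=0$, and then $u\in\{0,1\}$. The point $(1,0,\dots,0)$ is the global minimizer, with value $-1/2$. The origin is a strict saddle, since $V(u,0,\dots,0)=-u^2/2$. Strict complementarity fails there.

The trap works as follows. The averaged gradient carries noise of order $\sqrt{\rho_t}$. The constraint $v_j\ge0$ clips one sign of this noise, which keeps a typical $v_j$ at order $\sqrt{\rho_t}$. Then $w$ is of order $\sqrt{n\rho_t}$, so $\partial_0V>0$ and $u$ is pushed toward zero. Interrupting this effect requires a large deviation.

### 4.2. Convergence to the saddle

Fix a schedule satisfying Assumption 4, the constants $L,\tau,\bar\tau$, and $r_0\in(0,1]$. Assume $I\ge r_0B$. Constants in this subsection, and the meaning of "large $n$", depend only on these fixed data.

Let $t_0=0$, and let $t_{k+1}$ be the first $t$ with $S_t-S_{t_k}\ge1$. The windows $J_k=\{t_k,\dots,t_{k+1}-1\}$ satisfy $1\le\sum_{t\in J_k}\gamma_t<2$, and $t_k\ge S_{t_k}\ge k$. Put $R_k=\rho_{t_k}$, and $\bar\rho_t=R_k$ for $t\in J_k$. By (6), $R_{k+1}/R_k\to1$.

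Let $k_0$ and $k_1$ be the first indices with $R_k\le n^{-1/4}$ and $R_k\le n^{-1/2}$, respectively, and put $T=t_{k_0}$. Both indices tend to infinity with $n$. For large $n$ we have $k_1>k_0$, $R_{k_0}\ge n^{-1/4}/2$ and $R_{k_1+2}\ge n^{-1/2}/2$.

Let $\chi_j^t$ be the indicator of $j\in\mathcal I^t$. The averaging weights of block $j$ are

$$\pi_j^{s,t}=\prod_{s\le q<t}(1-\chi_j^q\rho_q),\qquad a_j^{s,t}=\chi_j^s\rho_s\pi_j^{s+1,t}.$$

Let $\mathcal E$ be the event that $\sum_{t\in J_k}\chi_j^t\gamma_t\ge r_0/2$ for all blocks $j$ and all $k\ge k_0$. On this event every block forgets old gradients quickly.

**Lemma 4.** *We have $\mathbb P(\mathcal E^c)=O(n^{-5/4})$. For large $n$, on $\mathcal E$, the following hold for all $j$, all $k\ge k_1$ and all $t_k\le t\le t_{k+1}$:*

*(i) $\pi_j^{T,t}\le R_k/(2B)$ and $\pi_j^{t_{k-1},t}\le1/2$;*

*(ii) $\sum_{T\le s<t}a_j^{s,t}\sqrt{\bar\rho_s}\le2\sqrt{R_k}$;*

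*(iii) $R_k/8\le\sum_{s<t}(a_j^{s,t})^2\le4R_k$.*

The mini-batch noise $\zeta_j^s$ of block $j$ is an average of $L$ independent signs. We may generate it for all $(j,s)$, independently of the selections. The noise contained in $d_j^t$ is $Z_j^t=\sum_{s<t}a_j^{s,t}\zeta_j^s\in[-1,1]$. With $z_-=\max\{-z,0\}$, define

$$\Xi_k=\sum_{j=1}^n\sum_{t\in J_k}\gamma_t\chi_j^t(Z_j^{t+1})_-,\qquad\Upsilon_k=\sum_{t\in J_k}\gamma_t\chi_0^t|Z_0^{t+1}|.$$

The first sum measures the noise that raises $w$. The second bounds the noise that can raise $u$.

**Lemma 5.** *Let $c_0=r_0/(40\sqrt L)$ and fix $\delta>0$. There is $c_\delta>0$ such that, for $n$ large (depending also on $\delta$) and $k\ge k_1$, conditionally on any selection sequence in $\mathcal E$, the bounds*

$$\Xi_k\ge c_0n\sqrt{R_k},\qquad\Upsilon_k\le\delta\sqrt{nR_k}\tag{10}$$

*hold with probability at least $1-2\exp(-c_\delta n\kappa_{t_k})$.*

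As long as (10) holds, the trap operates deterministically.

**Lemma 6.** *There are constants $\epsilon\in(0,1/4]$ and $\delta>0$ such that the following holds for large $n$. Let $x^0\in\mathcal X$ and $\|d^0\|_\infty\le B$. If $\mathcal E$ occurs and (10) holds for $k_1\le k\le k_2$, then*

$$u^t\le\epsilon\sqrt{n\bar\rho_t}\tag{11}$$

*for all $T\le t<t_{k_2+1}$.*

The condition on $d^0$ admits both $d^0=0$ and a sample gradient at $x^0$. Summing the failure probabilities of Lemma 5 gives our main result.

**Theorem 2.** *Fix a schedule satisfying Assumption 4 and constants $L,\tau,\bar\tau,r_0$. There is $B_0$ with the following property. Run DSSC on (9) with $B\ge B_0$ and $I\ge r_0B$, using any surrogates and weights that satisfy Assumption 1 and the bounds defining $\tau,\bar\tau$. Let $x^0\in\mathcal X$ be arbitrary and $\|d^0\|_\infty\le B$.*

*(a) If (2) fails, then $x^t$ converges to the strict saddle $0$ with probability at least $1-1/B$.*

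*(b) Whether or not (2) holds, with probability at least $1-1/B$ we have $V(x^t)\ge\min_{\mathcal X}V+3/8$ for all $B^2\le t\le e^B$.*

Theorems 1 and 2 together characterize the schedules that guarantee local minimality.

**Corollary 1.** *Fix a schedule satisfying Assumption 4, a mini-batch size, a common weight $\tau_i=\tau$, and $r_0\in(0,1]$. Use linearizations as surrogates and take $I=\lceil r_0B\rceil$. Consider all non-convex lasso problems that satisfy Assumption 3 and have finitely many stationary points. DSSC converges almost surely to a local minimizer on every such problem if and only if (2) holds.*

For example, let $\gamma_t=t^{-a}$ for large $t$, with $1/2<a<1$. Every power law $\rho_t=t^{-b}$ with $1/2<b<a$ is trapped by (9) for large $B$, and so is $\rho_t=\gamma_t\log t$. With $\rho_t=\gamma_t\sqrt{\log t}$, DSSC converges almost surely to the global minimizer of (9).

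## 5. CONCLUSIONS

We showed that, among the schedules of Assumption 4, the stationarity guarantee of [1] improves to local minimality exactly under condition (2). The positive direction needs bounded nondegenerate noise and regular stationary points. It is asymptotic, and Theorem 2(b) shows that the wait can be exponential in the number of blocks. The negative direction needs many blocks, a fixed fraction of them updated per step, and a saddle without strict complementarity. That saddle can be removed by an arbitrarily small linear perturbation. Non-isolated stationary points and step-sizes proportional to $1/t$ are not covered.

## APPENDIX

### A. Proof of Lemma 1

We drop the index $t$. Put $\bar e=d^{t+1}-\nabla F(x^t)$. For a selected block, $\bar e_i=(1-\rho)e_i+\rho\zeta_i$, where $\zeta_i$ is bounded and conditionally centered. For the other blocks, $\bar e_i=e_i$.

For $i\in\mathcal I$ let $\xi_i=\hat x_i-x_i$ and $p_i=P_i(x)-x_i$. Compare $\hat x_i$ with $P_i(x)$ in (5), and use

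$$\langle\bar e_i,p_i-\xi_i\rangle\le\frac\tau4\big(\|p_i\|^2+\|\xi_i\|^2\big)+\frac2\tau\|\bar e_i\|^2.$$

Since $\bar\tau/2+\tau/4\le\Lambda/2$, this gives

$$\langle\nabla_iF(x),\xi_i\rangle+g_i(\hat x_i)-g_i(x_i)\le-\Delta_i(x)-\frac\tau4\|\xi_i\|^2+\frac2\tau\|\bar e_i\|^2.$$

Smoothness of $F$ and convexity of $G$ then yield

$$V(x^{t+1})-V(x^t)\le\gamma\sum_{i\in\mathcal I}\Big(\frac2\tau\|\bar e_i\|^2-\Delta_i(x)\Big)-\gamma\Big(\frac\tau4-\frac{\Lambda\gamma}2\Big)\sum_{i\in\mathcal I}\|\xi_i\|^2.$$

Young's inequality gives

$$\|e^{t+1}\|^2\le\Big(1+\frac{r\rho}2\Big)\|\bar e\|^2+\frac{3\Lambda^2\gamma^2}{r\rho}\sum_{i\in\mathcal I}\|\xi_i\|^2.$$

Multiply this by $8/(\tau\kappa_{t+1})\le8/(\tau\kappa_t)$ and add. The total coefficient of $\sum\|\xi_i\|^2$ is $\gamma(-\tau/4+o(1))$, which is negative for large $t$. Hence $W_{t+1}\le W_t+Y_t$, where

$$Y_t=\gamma\sum_{i\in\mathcal I}\Big(\frac2\tau\|\bar e_i\|^2-\Delta_i(x)\Big)+\frac{8\gamma}{\tau\rho}\Big[\Big(1+\frac{r\rho}2\Big)\|\bar e\|^2-\|e\|^2\Big].$$

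The bound on $\mathbb E_tY_t$ follows from

$$\mathbb E_t\sum_{i\in\mathcal I}\|\bar e_i\|^2\le r\|e\|^2+O(\rho^2),\qquad\mathbb E_t\|\bar e\|^2\le(1-r\rho)\|e\|^2+O(\rho^2).$$

Each $d_i^t$ is a convex combination of $d_i^0$ and sample gradients, so $e^t$ and $D_t$ are uniformly bounded. Thus $\|\bar e-e\|=O(\rho)$ and $\big|\|\bar e\|^2-\|e\|^2\big|=O(\rho(\|e\|+\rho))$. This gives the bound on $|Y_t|$.

Since $\sum\gamma_t\rho_t<\infty$ and $W_t$ is bounded below, (7) implies $\sum\gamma_t\Delta(x^t)<\infty$ almost surely. The function $\Delta$ is uniformly continuous and $\|x^{t+1}-x^t\|=O(\gamma_t)$. So for each $\varepsilon>0$ there is $h>0$ such that $\Delta(x^t)\ge2\varepsilon$ implies $\sum_{s\ge t}\gamma_s\Delta(x^s)\ge\varepsilon h$. Therefore $\Delta(x^t)\to0$. A bounded sequence with vanishing increments and finitely many limit points converges. ∎

*Remark.* The proof of (7) at a given step used only (5), the Lipschitz constant $\Lambda$, the bound on the sample gradients, and their conditional unbiasedness. It remains valid, with the same constants, for any other smooth function and sampling law with these properties.

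### B. Proof of Lemma 2

Regularity gives $\|x-x^*\|^2=O(\Delta(x))$ near $x^*$. Stationarity gives

$$V(x)\ge V^*-\frac\Lambda2\|x-x^*\|^2\qquad(x\in\mathcal X).\tag{12}$$

Also $V(x)-\Delta(x)\le V_x(x^*)\le V^*+\Lambda\|x-x^*\|^2$. These three facts prove (8).

Take $s$ so small that $U$ contains all points of $\mathcal X$ within distance $s$ of $x^*$. Choose $y_0\in\mathcal X$ with $\|y_0-x^*\|\le s/4$ and $V(y_0)<V^*$, and let $y_{k+1}=P(y_k)$. Then $V(y_{k+1})\le V(y_k)-\Delta(y_k)$.

While $y_k\in U$, (8) gives $\Delta(y_k)\ge(V^*-V(y_0))/C_1$. Since $V$ is bounded below, there is a first $k$ with $\|y_k-x^*\|>s/4$. As $P$ is $2$-Lipschitz and fixes $x^*$, we have $\|y_k-x^*\|\le s/2$ and $\|y_{k+1}-x^*\|\le s$. By (8), $V(y_{k+1})\le V^*-s^2/(16C_1)$. ∎

### C. Proof of Lemma 3

We use a change of measure, as is standard for large deviation lower bounds. The new sampling law makes DSSC minimize a strongly convex majorant of $V$. Throughout, we condition on the draws before iteration $t$ and write $\rho=\rho_t$.

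*The majorant.* Let $C_2=1+C_0/r$, and define $\ell>0$ by $\nu\ell^2=K+6C_2+1$. For large $t$, Lemma 2 provides $y\in U$ with

$$\|y-x^*\|\le\ell\sqrt\rho,\qquad V(y)\le V^*-\nu\ell^2\rho.$$

Put $\Phi=V_y-G$, $\bar y=P(y)$ and $b=\nabla\Phi-\nabla F$. Then $\|\bar y-x^*\|\le2\ell\sqrt\rho$ and $\|b(x)\|\le2\Lambda\|x-y\|$. Define

$$\tilde M_s=V_y(x^s)-V_y(\bar y)+\frac8{\tau\kappa_s}\|d^s-\nabla\Phi(x^s)\|^2\ \ge\ \frac\Lambda2\|x^s-\bar y\|^2.$$

There is a constant $C_3$, independent of $t$ and $h$, such that

$$\|b(x^s)\|^2\le C_3(\tilde M_s+\rho)\quad(s\ge t),\qquad\tilde M_t\le C_3\rho.\tag{13}$$

The first bound follows from $\|x^s-y\|\le\|x^s-\bar y\|+3\ell\sqrt\rho$. For the second, (8) and $D_t\le K'\rho$ show that $\|x^t-y\|^2$, $|V(x^t)-V^*|$ and $\|e^t\|^2$ are $O(\rho)$. Hence $V_y(x^t)\le V^*+O(\rho)$ and $\|d^t-\nabla\Phi(x^t)\|^2=O(\rho)$. Finally, $V_y(\bar y)\ge V(\bar y)\ge V^*-O(\rho)$ by (12).

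Choose $h\ge2$ with $C_3e^{-r(h-1)}\le1$. Let $t^+$ be the last $s$ with $S_s-S_t\le h$, and let $\omega'$ be the first $s\ge t$ with $x^s\notin U$.

*The new law.* Let $\zeta_i=\nabla_if(x^s,\Theta_i^s)-\nabla_iF(x^s)$. Its conditional covariance $\Sigma_i$ is at least $(\sigma^2/L)\,\mathrm{Id}$. For $t\le s<\min\{\omega',t^+\}$, reweight the mini-batch of each selected block by the density

$$1+\langle\Sigma_i^{-1}b_i(x^s),\zeta_i\rangle.$$

This density has mean one. It is at least $1/2$ when $U$ is small, because $\zeta_i$ is bounded and $\|b(x^s)\|\le2\Lambda\operatorname{diam}U$. Call the resulting law $\mathbb Q$.

Under $\mathbb Q$, the mini-batch gradient has conditional mean $\nabla_i\Phi(x^s)$. Since $\log(1+z)\le z$, the relative entropy of one reweighting is at most $\langle b_i,\Sigma_i^{-1}b_i\rangle\le L\|b_i\|^2/\sigma^2$.

*An exit is likely under $\mathbb Q$.* Apply the Remark of Appendix A to $\Phi$. The quadratic majorant of $V_y$ at any point is $V_y$ itself, so its gap function is $V_y(x)-V_y(\bar y)$. Once $\kappa_s\ge4$, the analogue of $D_s$ is therefore at least $\tilde M_s$. Thus $\mu_s=\mathbb E_{\mathbb Q}[\tilde M_s;\,s<\omega']$ satisfies $\mu_{s+1}\le(1-r\gamma_s)\mu_s+C_0\gamma_s\rho$ for $t\le s<t^+$. Consequently,

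$$\mu_s\le\big(C_3e^{-r(S_s-S_t)}+C_0/r\big)\rho\quad(t\le s\le t^+),\qquad\mu_{t^+}\le C_2\rho.\tag{14}$$

By Markov's inequality, the event $E=\{\omega'\le t^+\}\cup\{\tilde M_{t^+}\le2C_2\rho\}$ has $\mathbb Q(E)\ge1/2$.

If $\tilde M_{t^+}\le2C_2\rho$, then $V(x^{t^+})\le V_y(x^{t^+})\le V(y)+2C_2\rho$. By (13), for large $t$ we also have

$$\frac8{\tau\kappa_{t^+}}\|e^{t^+}\|^2\le2\tilde M_{t^+}+\frac{16}{\tau\kappa_{t^+}}\|b(x^{t^+})\|^2\le(4C_2+1)\rho.$$

The choice of $\ell$ now gives $M_{t^+}\le-K\rho\le-K\rho_{t^+}$. So on $E$ there is an exit time in $(t,t^+]$.

*The cost.* By (6), $t^+-t\le2h/\gamma_t$. The chain rule for relative entropy, (13) and (14) give

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac{LC_3}{\sigma^2}\sum_{t\le s<t^+}(\mu_s+\rho)=O(\kappa_t).$$

By data processing, $\mathbb Q(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$. Hence $\mathbb P(E)\ge e^{-c_1\kappa_t}$ for some $c_1$. ∎

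### D. Proof of Theorem 1

We follow the two-step scheme of [5]: an exit occurs, and a return after it is unlikely. Take $K=2C_1\max\{1,2C_0/r\}$. Fix a large time $s_0$, and let $\omega$ be the first exit time that is at least $s_0$. By (8), for large $t$,

$$|M_t|\le C_1D_t\quad\text{whenever }x^t\in U.\tag{15}$$

*Step 1: $\omega<\infty$ almost surely.* Put $N_t=\max\{M_t/\rho_t,-K-1\}$. For $s_0\le t<\omega$ we have $N_t=M_t/\rho_t>-K$. Since $|Y_t|=O(\gamma_t)=o(\rho_t)$, we also have $(M_t+Y_t)/\rho_{t+1}\ge-K-1$. Therefore $N_{t+1}\le(M_t+Y_t)/\rho_{t+1}$. Using (6), (7) and (15),

$$\mathbb E_tN_{t+1}\le N_t-\frac r2\gamma_t\frac{D_t}{\rho_t}+2C_0\gamma_t\quad\text{on }\{t<\omega\}.$$

Since $N_t\ge-K-1$, summation gives, as $s\to\infty$,

$$\sum_{s_0\le t<s}\gamma_t\,\mathbb E[D_t/\rho_t;\,t<\omega]\le\frac{4C_0}rS_s+O(1).\tag{16}$$

Fix $K'$, and let $s_1\ge s_0$ be large enough for Lemma 3. On every path, the times $t$ with $t<\omega<\infty$ and $S_\omega-S_t\le h$ have total weight $\sum\gamma_t\le h$. Taking expectations and applying Lemma 3 gives the first inequality below. Markov's inequality and (16) give the second:

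$$he^{c_1\kappa_s}\ge\sum_{s_1\le t<s}\gamma_t\,\mathbb P(t<\omega,\ D_t\le K'\rho_t)\ge S_s\Big(\mathbb P(\omega=\infty)-\frac{4C_0}{rK'}\Big)-O(1).$$

By (2), $e^{c_1\kappa_s}/S_s\to0$ along a subsequence. Hence $\mathbb P(\omega=\infty)\le4C_0/(rK')$, and $K'$ was arbitrary.

*Step 2: a return is unlikely.* Condition on the past at time $\omega$, and suppose $x^\omega\in U$, so that $M_\omega\le-K\rho_\omega$. Stop the process when it leaves $U$ or when $M_t>-K\rho_\omega/2$.

Before stopping, (15) gives $D_t\ge\max\{1,2C_0/r\}\rho_t$. Lemma 1 then yields

$$\mathbb E_tY_t\le-\frac r2\gamma_tD_t,\qquad|Y_t|\le2C_0\gamma_t\sqrt{D_t}.$$

Let $\vartheta=c/\gamma_\omega$, where the constant $c>0$ is so small that $4C_0^2c\le r/2$ and $\vartheta|Y_t|\le1$. This is possible because $D_t$ is bounded. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb E_te^{\vartheta Y_t}\le1$.

The stopped process $e^{\vartheta M_t}$ is thus a nonnegative supermartingale. By the maximal inequality, it reaches $M_t>-K\rho_\omega/2$ with probability at most $e^{-cK\kappa_\omega/2}\le e^{-cK\kappa_{s_0}/2}$.

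*Conclusion.* Let $A_{s_0}$ be the event that $x^t\to x^*$ and $x^t\in U$ for all $t\ge s_0$. On this event $M_t\to0$, because $e^t$ is bounded and $\kappa_t\to\infty$. Steps 1 and 2 give $\mathbb P(A_{s_0})\le e^{-cK\kappa_{s_0}/2}$, which tends to zero. The events $A_{s_0}$ increase to $\{x^t\to x^*\}$, so this event is null.

If all stationary points are regular, they form a compact set of isolated points, which is finite. Lemma 1 then gives the second claim. ∎

### E. Proofs of Lemmas 4 and 5

We use the bounded differences inequality [20]. If a function of independent variables changes by at most $c_l$ when its $l$-th argument changes, then it deviates from its mean by $z$ in a given direction with probability at most $\exp(-2z^2/\sum_lc_l^2)$.

*Proof of Lemma 4.* For $k\ge k_0$, the sum $\sum_{t\in J_k}\chi_j^t\gamma_t$ has mean at least $r_0$. Also $\sum_{t\in J_k}\gamma_t^2\le2\gamma_{t_k}$ and $\gamma_{t_k}\le n^{-1/4}$. The sum is therefore below $r_0/2$ with probability at most

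$$\exp\big(-r_0^2/(4\gamma_{t_k})\big)=O(\gamma_{t_k}^{10})=O(n^{-9/4}\gamma_{t_k}).$$

We have $\sum_k\gamma_{t_k}<\infty$, because $\gamma_{t_{k+1}}\le\sum_{t\in J_k}\gamma_t^2$ for large $k$. A union bound gives $\mathbb P(\mathcal E^c)=O(n^{-5/4})$.

Now work on $\mathcal E$ and drop the index $j$. For large $n$ and $l\ge k_0$,

$$\pi^{t_l,t_{l+1}}\le e^{-r_0\kappa_{t_l}/2}\le2^{-7},\qquad R_{l+1}\ge R_l/2.$$

This proves the second part of (i). The first part follows from

$$\pi^{T,t}\le2^{-7(k-k_0)}\le(R_k/R_{k_0})^7\le(2\sqrt{R_k})^7\le128\,n^{-5/4}R_k.$$

The weights telescope: $\sum_{s\le q<t}a^{q,t}=1-\pi^{s,t}$ and $\sum_{q<s}a^{q,t}\le\pi^{s,t}$. Times in $J_{k-1}\cup J_k$ have total weight at most $1$ and satisfy $\bar\rho_s\le2R_k$. For $1\le l\le k-1-k_0$, times in $J_{k-1-l}$ have total weight at most $2^{-7l}$ and satisfy $\bar\rho_s\le2^{l+1}R_k$. Thus

$$\sum_{T\le s<t}a^{s,t}\bar\rho_s\le3R_k.$$

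The Cauchy–Schwarz inequality gives (ii). Since $a^{s,t}\le\bar\rho_s$ for $s\ge T$, we also get $\alpha^t:=\sum_{s<t}(a^{s,t})^2\le3R_k+\pi^{T,t}\le4R_k$.

For the lower bound, a selected step gives $\alpha^{t+1}=(1-\rho_t)^2\alpha^t+\rho_t^2$, and other steps leave $\alpha^t$ unchanged. As $\rho_t$ is nonincreasing and $(1-\rho_t)^2+2\rho_t\ge1$, induction from $T$ gives $\alpha^t\ge\frac12\rho_t\big(1-(\pi^{T,t})^2\big)$. In the stated range of $t$, this is at least $R_k/8$. ∎

*Proof of Lemma 5.* Given the selections, $Z=Z_j^{t+1}$ is a weighted sum of independent signs, with variance $\alpha_j^{t+1}/L$. It is symmetric and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, so Hölder's inequality gives $\mathbb EZ_-\ge\frac12(\mathbb EZ^2/3)^{1/2}$. By Lemma 4(iii), $\mathbb EZ_-\ge\sqrt{R_k}/(10\sqrt L)$ and $\mathbb E|Z|\le2\sqrt{R_k}$ for $t\in J_k$. Hence

$$\mathbb E\,\Xi_k\ge2c_0n\sqrt{R_k},\qquad\mathbb E\,\Upsilon_k\le4\sqrt{R_k}.$$

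Changing one variable $\zeta_j^s$ changes the relevant sum by at most $2\beta_j^s$, where

$$\beta_j^s=\sum_{t\in J_k,\ t\ge s}\gamma_t\chi_j^ta_j^{s,t+1}.$$

Put $\kappa=\kappa_{t_k}$. On $J_k$ we have $\gamma_t\le\rho_t/\kappa$, and telescoping gives $\sum_{t\ge q}\chi_j^t\rho_t\pi_j^{q,t}\le1$ for every $q$. Therefore $\beta_j^s\le2\rho_s/\kappa\le2\gamma_{t_k}$ for $s\in J_k$, and $\beta_j^s\le a_j^{s,t_k}/\kappa$ for $s<t_k$. Since $|J_k|\le4/\gamma_{t_k}$,

$$\sum_s(\beta_j^s)^2\le16\gamma_{t_k}+4R_k/\kappa^2\le20\gamma_{t_k}.$$

The first bound in (10) thus fails with probability at most $\exp(-c_0^2n\kappa/40)$. Once $\delta\sqrt n\ge8$, the second fails with probability at most $\exp(-\delta^2n\kappa/160)$. ∎

### F. Proof of Lemma 6

Set

$$\eta=\frac{e^{-16}c_0}{2\bar\tau},\qquad\epsilon=\frac\eta{8\bar\tau},\qquad\delta=\frac{\tau\epsilon}2\big(e^{-r_0/4}-e^{-r_0/2}\big).$$

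Write $d_j^t+1=m_j^t+Z_j^t$. Then $|m_j^t|\le2B$ and

$$m_j^{t+1}=(1-\chi_j^t\rho_t)m_j^t+\chi_j^t\rho_t\,\partial_jV(x^t).$$

Since the blocks are scalar, $(\psi_j^t)'(\hat x_j^t)=\tau'(\hat x_j^t-x_j^t)$ for some $\tau'\in[\tau,\bar\tau]$, which may depend on $j$ and $t$. The optimality condition of (5) therefore reads

$$\hat x_j^t=\Pi_{[0,1]}\Big(x_j^t-\frac{m_j^{t+1}+Z_j^{t+1}}{\tau'}\Big),\tag{17}$$

where $\Pi_{[0,1]}$ is the projection onto $[0,1]$.

*Step 1: if $u$ is small, then $w$ is large.* Let $k_1\le k\le k_2$, and suppose that (11) holds for $T\le t<t_{k+1}$. Fix $j\ge1$ and define

$$\phi^t=2B\pi_j^{T,t}+\sum_{T\le s<t}a_j^{s,t}\,u^s/\sqrt n.$$

We claim that $m_j^t\le2v_j^t+\phi^t$ for all $t\ge T$. This holds at $T$, and a step at which $j$ is not selected changes neither side. At a selected step, $\rho_t\ge2\gamma_t$ and $v_j^{t+1}\ge(1-\gamma_t)v_j^t$ give

$$m_j^{t+1}\le(2-\rho_t)v_j^t+\phi^{t+1}\le2v_j^{t+1}+\phi^{t+1}.$$

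This proves the claim. For $t\in J_k$, Lemma 4 gives $\phi^{t+1}\le R_k+2\epsilon\sqrt{R_k}\le3\epsilon\sqrt{R_k}$. So $m_j^{t+1}\le2v_j^t+3\epsilon\sqrt{R_k}$ at selected steps, and (17) yields

$$\hat x_j^t\ge\bar\tau^{-1}\big[(Z_j^{t+1})_--2v_j^t-3\epsilon\sqrt{R_k}\big].$$

Indeed, this is trivial if the bracket is nonpositive. Otherwise the bracket is at most $\min\{1,-m_j^{t+1}-Z_j^{t+1}\}$, and $\bar\tau\ge\max\{1,\tau'\}$. Whether or not $j$ is selected, it follows that

$$v_j^{t+1}\ge(1-3\gamma_t)v_j^t+\bar\tau^{-1}\gamma_t\chi_j^t(Z_j^{t+1})_--3\epsilon\gamma_t\sqrt{R_k}.$$

Sum over $j$ and iterate over $J_k$, using $\prod_{t\in J_k}(1-3\gamma_t)\ge e^{-12}$. By (10),

$$\sqrt n\,w^{t_{k+1}}\ge e^{-12}\,\Xi_k/\bar\tau-6\epsilon n\sqrt{R_k}\ge e^4\eta\,n\sqrt{R_k}.$$

Since $w^{t+1}\ge(1-\gamma_t)w^t$ and $\prod_{t\in J_{k+1}}(1-\gamma_t)\ge e^{-4}$, we conclude that

$$w^s\ge\eta\sqrt{nR_k}\qquad(s\in J_{k+1}).\tag{18}$$

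*Step 2: if $w$ is large, then $u$ contracts.* Let $k_1+2\le k\le k_2$ and $t\in J_k$, and suppose that (11) holds from $T$ to $t$. Applying (18) to $k-2$ and $k-1$ gives $w^s\ge\eta\sqrt{nR_k}$ on $J_{k-1}\cup J_k$. Now unroll the recursion for $m_0$ from time $T$. Since $\partial_0V=w-u$ and $w\ge0$, Lemma 4(i)–(ii) gives

$$m_0^{t+1}\ge-R_k+\frac\eta2\sqrt{nR_k}-2\epsilon\sqrt{nR_k}\ge\bar\tau\epsilon\sqrt{nR_k}\ge\bar\tau u^t.$$

By (17), $\hat x_0^t\le|Z_0^{t+1}|/\tau$ at selected steps. Thus

$$u^{t+1}\le(1-\chi_0^t\gamma_t)u^t+\gamma_t\chi_0^t|Z_0^{t+1}|/\tau.\tag{19}$$

*Step 3: induction over windows.* We show that (11) holds from $T$ to $t_k$ and that $u^{t_k}\le\frac\epsilon2\sqrt{nR_k}$. For $k=k_1+2$ this holds for every starting point, because $u\le1$ and $nR_k\ge\sqrt n/2$.

Suppose it holds for some $k$ with $k_1+2\le k\le k_2$. Apply Step 2 successively to the times $t\in J_k$. Each time, (19) and (10) give

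$$u^{t+1}\le u^{t_k}+\Upsilon_k/\tau\le\epsilon\sqrt{nR_k},$$

so (11) persists throughout $J_k$. Using the event $\mathcal E$ in (19), we then obtain

$$u^{t_{k+1}}\le e^{-r_0/2}u^{t_k}+\Upsilon_k/\tau\le\frac\epsilon2e^{-r_0/4}\sqrt{nR_k}\le\frac\epsilon2\sqrt{nR_{k+1}}.$$

The last inequality holds for large $n$ because $R_{k+1}/R_k\to1$. ∎

### G. Proof of Theorem 2

Take $\epsilon$ and $\delta$ from Lemma 6, and recall that $\mathbb P(\mathcal E^c)=o(1/B)$.

(a) If (2) fails, there is $c'>0$ with $\kappa_{t_k}\ge c'\log k$ for all large $k$. By Lemma 5, the probability that $\mathcal E$ occurs and (10) fails for some $k\ge k_1$ is at most

$$2\sum_{k\ge2}k^{-c_\delta c'n}=o(1/B).$$

So with probability $1-o(1/B)$, Lemma 6 applies for every $k_2$ and gives $u^t\to0$. By Lemma 1, $x^t$ converges almost surely to one of the two stationary points. When $u^t\to0$, the limit is the origin.

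(b) Take $k_2=\lfloor e^B\rfloor$, so that $t_{k_2+1}>e^B$. The probability that $\mathcal E$ occurs and (10) fails for some $k_1\le k\le k_2$ is at most $2e^B\exp(-c_\delta n\kappa_{t_{k_1}})$. This is $o(1/B)$, because $\kappa_{t_{k_1}}\to\infty$.

Since $\rho_t$ is square summable and eventually monotone, $t\rho_t^2\to0$. For large $B$ and $t\ge B^2$ we therefore have $\rho_t\le1/B$, and hence $t\ge T$ and $\bar\rho_t\le2/B$. Lemma 6 gives $u^t\le\epsilon\sqrt2\le1/2$ for $B^2\le t\le e^B$. For these $t$, $V(x^t)\ge-(u^t)^2/2\ge-1/8$, whereas $\min_{\mathcal X}V=-1/2$. ∎
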